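# Accuracy and Conditioning of Matrix-Free Penalty Functions with Too Few Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differentiable exact penalty functions used to globalize Newton's method either carry one extra variable per constraint or solve a linear system at each evaluation. We ask whether fewer extra variables are useful when some error is tolerated. Consider least-distance problems with $m$ linear constraints whose Jacobian has singular values in $[1,\kappa]$. Suppose that a penalty function is evaluated by smooth operations and $k$ Jacobian–vector products and has fewer than $m-3k$ extra variables. We prove that, if its condition number is uniformly at most $C$, then its worst-case error is at least $1/[(C+1)\tau_k]$, where $\tau_k$ is the $k$th Chebyshev polynomial evaluated at $(\kappa^2+1)/(\kappa^2-1)$. An explicit function with no extra variables has error at most $1/[C(\tau_k-1)+1]$. Hence, if $C\ge\kappa$ and $\tau_k\ge\kappa+1$, one additional product is worth more than $m-3k-1$ additional variables. A corresponding lower bound holds for contractive iterations. The proof combines an adversary argument with Brouwer's fixed point theorem.

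**Key Words.** Differentiable penalty functions, Lagrange multipliers, ill-conditioning, lower bounds, Chebyshev polynomials.

## 1. Introduction

We are concerned with unconstrained reformulations of the problem

$$\text{(ECP)}\qquad \text{minimize } f(x),\qquad \text{subject to } h(x)=0,$$

where $f:R^n\to R$, $h:R^n\to R^m$, and $m<n$. The quadratic penalty function $f+(c/2)|h|^2$ typically has an error of order $1/c$ and a condition number of order $c$ (Ref. 1). Two kinds of differentiable functions escape this conflict. With $L(x,\lambda)=f(x)+\lambda'h(x)$, the first is the function of Di Pillo and Grippo (Ref. 2),

$$L(x,\lambda)+(c/2)|h(x)|^2+(\alpha/2)|\nabla_xL(x,\lambda)|^2, \tag{1}$$

which is minimized over $(x,\lambda)$. The second is that of Fletcher (Ref. 3),

$$L[x,\lambda(x)]+(c/2)|h(x)|^2,\qquad \lambda(x)=-[\nabla h(x)'\nabla h(x)]^{-1}\nabla h(x)'\nabla f(x). \tag{2}$$

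Bertsekas (Ref. 4) used functions of both kinds to enlarge the region of convergence of Newton's method. He also observed that (2) results from a variant of (1) by minimization over $\lambda$. Thus $m$ variables can be exchanged for one linear system per evaluation.

For large problems, Estrin, Friedlander, Orban, and Saunders (Ref. 5) solve this system iteratively and allow inexact solutions. One may then hope for a compromise between (1) and (2). A moderate number of extra variables might hold multipliers of aggregated constraints, coefficients of an iterative method, or a nonlinear encoding of $\lambda$, and so reduce the work needed for a given accuracy.

We show that in the worst case there is essentially no such compromise. Let $T_k$ be the Chebyshev polynomial of degree $k$. For $\kappa>1$, put

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \tau_k=T_k\!\left(\frac{\kappa^2+1}{\kappa^2-1}\right)=\frac{\rho^{-k}+\rho^k}{2}. \tag{3}$$

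We test penalty functions on least-distance problems whose Jacobians have singular values in $[1,\kappa]$. Suppose that a function has $q$ extra variables and is evaluated with $k$ Jacobian–vector products. Suppose also that it has error at most $\varepsilon$ and condition number at most $C$, in the uniform sense of Section 2. Then

$$q<m-3k\quad\Longrightarrow\quad \varepsilon\ge\frac1{(C+1)\tau_k}. \tag{4}$$

The function need not be convex, and its extra variables may have any meaning. In the other direction, for every $C>1$ we construct a function with $q=0$ and

$$\varepsilon=\frac1{C(\tau_k-1)+1}. \tag{5}$$

The ratio of the bounds is less than 3 for $k\ge\kappa$, and it tends to 1 as $k,C\to\infty$. By contrast, (1) attains $\varepsilon=0$ with $q=m$, $k=2$, and $C=20\kappa^2$. For fixed $k$ and $\kappa$, therefore, a condition number of order $1/\varepsilon$ is unavoidable until there are nearly as many extra variables as constraints.

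The closest earlier lower bounds concern the total number of products needed to solve a linear system. The Chebyshev bound and the adversary argument for it go back to Nemirovsky and Yudin (see Ref. 6). Recent versions cover randomized algorithms (Refs. 7 and 8). These results limit the cost of a whole minimization, whereas (4) limits the cost of a single evaluation. They also take no account of $q$, and the bound in (4) is false for $q=m$.

The difficulty is that, at a minimum, the extra variables may depend on the entire Jacobian, including the part that an adversary wishes to hide. We therefore run the adversary for all values of these variables simultaneously and continuously. A fixed point theorem then gives a value that is correct for the very problem built against it. The use of continuity to limit what $q$ real numbers can encode is borrowed from the theory of nonlinear widths (Ref. 9). The function attaining (5) combines Chebyshev approximation with the forward–backward envelope of Patrinos and Bemporad (Ref. 10).

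Section 2 defines the class of functions considered. Section 3 proves (4) and its analog for iterations. Section 4 proves (5) and extends the construction to nonlinear problems. Section 5 compares the bounds and states what remains open.

Vectors are columns, primes denote transposes, and $|\cdot|$ is the Euclidean norm. The columns of $\nabla h(x)$ are the constraint gradients. Throughout, $k\ge1$ and $q\ge0$.

## 2. Penalty Functions Evaluated by Jacobian Products

**Test Problems.** Fix $n>m$, $\kappa>1$, and a unit vector $a\in R^n$. Let $\mathcal N$ be the compact set of $n\times m$ matrices whose singular values all lie in $[1,\kappa]$. For $N\in\mathcal N$, consider

$$\text{minimize } \tfrac12|x-a|^2,\qquad\text{subject to } N'x=0. \tag{6}$$

The solution $x^*(N)$ is the projection of $a$ on the null space of $N'$. These problems have independent constraint gradients and satisfy the second-order sufficient conditions.

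**Procedures.** A *procedure with $k$ products* takes an input $w$ and computes

$$z_i=\phi_i(w,r_1,\dots,r_{i-1}),\qquad r_i=N_iz_i,\qquad i=1,\dots,k. \tag{7}$$

It then returns $\phi(w,r_1,\dots,r_k)$. Each $N_i$ is either $N$ or $N'$, in a pattern fixed in advance. The maps $\phi_i$ and $\phi$ do not depend on $N$. We call the procedure *continuous* if these maps are continuous, and *smooth* if they are continuously differentiable.

We take the maps to be defined everywhere. When $w$ ranges over a compact set, it suffices that they be defined near the arguments that occur, since a cutoff function extends them.

For problem (6), an evaluation of $h$ or $\nabla_xL$ at any point costs one product. The function $f$, its derivatives, the number $\kappa$, and all other computation are free.

We consider functions $P(w;N)$ of $w=(x,y)\in R^n\times R^q$. Fix a closed ball $X\subset R^n$ with center $0$ and radius at least 1, and a nonempty compact convex set $Y\subset R^q$. Accuracy and conditioning are measured as follows.

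**Assumption A$(\varepsilon,C)$.** There is a $\mu>0$ with the following property. For each $N\in\mathcal N$, there is a point $\hat w(N)=(\hat x(N),\hat y(N))\in X\times Y$ such that

$$|\hat x(N)-x^*(N)|\le\varepsilon, \tag{8}$$

$$\mu|w-\hat w(N)|\le|\nabla P(w;N)|\le C\mu|w-\hat w(N)|,\qquad\forall w\in X\times Y. \tag{9}$$

In particular, (9) holds if $\hat w(N)$ is a critical point and the eigenvalues of $\nabla^2P$ lie in $[\mu,C\mu]$ on $X\times Y$. A version in which $\mu$ depends on $N$ is treated in Proposition 3.2(b).

**Example 2.1.** The quadratic penalty function has $q=0$ and $k=1$. It satisfies Assumption A with $\varepsilon=1/(1+c)$ and $C=1+c\kappa^2$.

**Example 2.2.** Take $\alpha=1$ and $c=7$ in (1). Only the products $N'x$ and $N\lambda$ are needed. The solution and its multiplier form a critical point, and each has norm at most 1. In a basis of singular vectors, the Hessian splits into scalar blocks equal to 2 and blocks

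$$\begin{bmatrix}2+7t^2&2t\\2t&t^2\end{bmatrix},\qquad t\in[1,\kappa].$$

The inequality $4t|\xi\eta|\le8\xi^2+t^2\eta^2/2$ bounds their eigenvalues below by $1/2$. The trace bounds them above by $10\kappa^2$. Thus Assumption A$(0,20\kappa^2)$ holds with $q=m$ and $Y$ the unit ball.

Following the elimination in Ref. 4, we may minimize this function over its last $j$ multipliers. The result can be evaluated from $N'x$, the product of $N$ with the remaining multipliers padded by zeros, and the last $j$ columns of $N$. Its Hessian is a Schur complement, so the same eigenvalue bounds hold. Zero error is therefore possible with $q=m-j$ and $k=j+2$. In particular, the restriction on $q$ in (4) cannot be weakened to $q\le m-k+2$.

**Cost of the Gradient.** We will use the reverse mode of differentiation (Ref. 11). Let $P$ be computed by a smooth procedure (7). After running the procedure, compute for $i=k,\dots,1$

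$$\bar r_i=\nabla_{r_i}\phi+\sum_{j>i}(\partial\phi_j/\partial r_i)'\bar z_j,\qquad \bar z_i=N_i'\bar r_i.$$

The chain rule gives

$$\nabla P=\nabla_w\phi+\sum_{j=1}^k(\partial\phi_j/\partial w)'\bar z_j. \tag{10}$$

Hence *$\nabla P$ is computed by a continuous procedure with $2k$ products.*

## 3. The Lower Bound

The following proposition is the main step. It states that two problems with different solutions remain indistinguishable even when the procedure is given $q$ numbers that depend continuously on the whole of the first problem.

**Proposition 3.1.** Let $q<m-3k$, and let $\hat y:\mathcal N\to Y$ be continuous. Let $G(y;N)$ be computed by a continuous procedure with $2k$ products. Then there exist $N,\tilde N\in\mathcal N$ such that

$$x^*(N)=0,\qquad |x^*(\tilde N)|=1/\tau_k,\qquad G(\hat y(N);N)=G(\hat y(N);\tilde N). \tag{11}$$

**Proof.** *Step 1: A bidiagonal matrix.* Index the coordinates of $R^{k+1}$ by $0,\dots,k$, with unit vectors $e_0,\dots,e_k$. Put $d_0=d_k=1$ and $d_j=2$ for $0<j<k$. Let $A$ be the symmetric tridiagonal matrix with zero diagonal and

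$$A_{j-1,j}=(d_{j-1}d_j)^{-1/2}.$$

This matrix is similar to the transition matrix of the random walk on a path, so its eigenvalues lie in $[-1,1]$. The eigenvalues of

$$J=\tfrac12(\kappa^2+1)I-\tfrac12(\kappa^2-1)A$$

therefore lie in $[1,\kappa^2]$.

Let $s_0=(\kappa^2+1)/(\kappa^2-1)$ and $\xi_j=\sqrt{d_j}\,T_j(s_0)$. The Chebyshev recurrence gives $(A\xi)_j=s_0\xi_j$ for $j<k$. Thus $J\xi$ is a multiple of $e_k$, and the last column of $J^{-1}$ is proportional to $\xi$. Also, $J$ is unchanged when the order of the coordinates is reversed. It follows that

$$(J^{-1})_{0k}/(J^{-1})_{kk}=1/\tau_k,\qquad (J^{-1})_{00}=(J^{-1})_{kk}. \tag{12}$$

Cholesky factorization in reverse order gives $J=B'B$, with $B$ lower bidiagonal. The singular values of $B$ lie in $[1,\kappa]$.

The vectors $b_j=(B')^{-1}e_j$ satisfy $b_i'b_j=(J^{-1})_{ij}$. The vector $b_0$ is parallel to $e_0$, and $b_k$ is normal to the hyperplane spanned by $Be_0,\dots,Be_{k-1}$. By (12), the cosine of the angle between $b_0$ and $b_k$ is $1/\tau_k$. Hence

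$$\operatorname{dist}\big(e_0,\operatorname{span}\{Be_0,\dots,Be_{k-1}\}\big)=1/\tau_k. \tag{13}$$

*Step 2: A pair of problems.* Let $u_0=a,u_1,\dots,u_{n-1}$ and $v_0,\dots,v_{m-1}$ be orthonormal bases of $R^n$ and $R^m$. Define

$$\begin{aligned}
&Nv_j=\tilde Nv_j=B_{jj}u_j+B_{j+1,j}u_{j+1}, && 0\le j<k,\\
&Nv_k=B_{kk}u_k,\qquad \tilde Nv_k=u_{k+1},\\
&Nv_j=\tilde Nv_j=u_{j+1}, && k<j<m.
\end{aligned} \tag{14}$$

Apart from zero rows, $N$ consists in these bases of $B$ and an identity block, while $\tilde N$ consists of the first $k$ columns of $B$ and an identity block. Both belong to $\mathcal N$. The range of $N$ contains $a$, so $x^*(N)=0$. By (13), $|x^*(\tilde N)|=1/\tau_k$. Moreover,

$$\tilde N-N=(u_{k+1}-B_{kk}u_k)v_k'. \tag{15}$$

We call the sequence of $2k+1$ vectors

$$u_0,\ v_0,\ u_1,\ v_1,\ \dots,\ v_{k-1},\ u_k$$

the *chain*. For $i=1,\dots,2k$, we call $(u_{k+1+i},v_{k+i})$ the $i$th *pair*. The pairs exist because $m\ge3k+1$ and $n>m$.

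Multiplication by $N$ or $N'$, as appropriate, exchanges the two members of a pair. It maps each of the first $2k$ chain vectors to a fixed combination of its neighbors in the chain. By (15), all these products are the same for $\tilde N$.

*Step 3: A continuous adversary.* We use two standard facts.

(i) An orthonormal family of vectors depending continuously on $y\in Y$ can be completed to an orthonormal basis depending continuously on $y$. Indeed, the orthogonal complements form a vector bundle over a compact contractible set, and such a bundle is trivial (Ref. 12).

(ii) If $d>q$, a continuous map $Y\to R^d$ can be uniformly approximated by continuous maps that vanish nowhere. Indeed, approximate it by a polynomial map. The image of that map has measure zero, so we may subtract an arbitrarily small vector that lies outside the image.

Fix $\delta>0$. We construct the two bases, together with vectors $z_i(y)$ and $r_i(y)$, as continuous functions of $y\in Y$. There are $2k$ stages. Before stage $i$, the first $i$ chain vectors, the first $i-1$ pairs, and $r_1,\dots,r_{i-1}$ have been defined. Initially, only $u_0=a$ is defined.

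At stage $i$, the procedure asks for a product with the vector

$$\phi_i(y,r_1(y),\dots,r_{i-1}(y)),$$

which lies in $R^n$ or $R^m$. At most $k+(i-1)\le3k-1$ basis vectors have been defined in that space. Their orthogonal complement thus has dimension at least $m-3k+1>q$. By (i), this complement has a continuous orthonormal basis. Apply (ii) to the coordinates of the requested vector along that basis. We obtain a continuous $z_i(y)$ such that

$$|z_i(y)-\phi_i(y,r_1(y),\dots,r_{i-1}(y))|\le\delta,\qquad\forall y\in Y, \tag{16}$$

and whose component in the complement is nowhere zero.

Normalize this component, and take it as the member of the $i$th pair in that space. Then use (i) to choose the other member of the pair and the $(i+1)$st chain vector. Each is chosen orthogonal to all basis vectors already defined in its space.

Now $z_i(y)$ is a combination of the first $i$ chain vectors and members of the first $i$ pairs. By Step 2, its product involves only vectors that have been defined. Let $r_i(y)$ be this product. It is continuous in $y$ and does not depend on later choices.

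After stage $2k$, complete both bases by (i). Formula (14) gives continuous maps $N_\delta,\tilde N_\delta:Y\to\mathcal N$. For every $y$ and $i$, the vector $r_i(y)$ is the correct product with $z_i(y)$ for both $N_\delta(y)$ and $\tilde N_\delta(y)$.

*Step 4: A fixed point.* The map $y\mapsto\hat y(N_\delta(y))$ is continuous from $Y$ to $Y$. By Brouwer's theorem, there is a $y_\delta$ with

$$y_\delta=\hat y(N_\delta(y_\delta)).$$

Choose a sequence $\delta\to0$ along which $y_\delta$ and the two bases at $y_\delta$ converge. Denote the limit of $y_\delta$ by $y$, and let $N,\tilde N$ be the matrices (14) for the limiting bases. Then $y=\hat y(N)$, and Step 2 gives the first two relations in (11).

By (16), the continuity of the $\phi_i$, and induction on $i$, the vectors $z_i(y_\delta)$ and $r_i(y_\delta)$ converge. Their limits satisfy the recursion (7) with input $y$, both for $N$ and for $\tilde N$. The procedure therefore returns the same value in the two cases. □

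We can now prove (4).

**Proposition 3.2.** Let $P$ be computed by a smooth procedure with $k$ products.

(a) If $q<m-3k$ and Assumption A$(\varepsilon,C)$ holds, then

$$\varepsilon\ge\frac1{(C+1)\tau_k}.$$

(b) Let $q<m-6k$. Suppose that for each $N\in\mathcal N$ there are a critical point $\hat w(N)\in X\times Y$ satisfying (8) and a scalar $\mu(N)>0$ such that

$$\mu(N)|w-\bar w|\le|\nabla P(w;N)-\nabla P(\bar w;N)|\le C\mu(N)|w-\bar w|$$

for all $w,\bar w\in X\times Y$. Then $\varepsilon\ge1/[(C^2+1)\tau_{2k}]$.

**Proof.** In both cases, $\hat w(N)$ is the only zero of $\nabla P(\cdot\,;N)$ in the compact set $X\times Y$. Since $\nabla P$ is jointly continuous, the map $\hat w$ has a closed graph and is therefore continuous.

(a) By (10), Proposition 3.1 applies to $G(y;N)=\nabla P(0,y;N)$. Take $N,\tilde N$ as in (11), and put $w=(0,\hat y(N))$. Since $x^*(N)=0$, relation (8) gives

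$$|w-\hat w(N)|=|\hat x(N)|\le\varepsilon,\qquad |w-\hat w(\tilde N)|\ge|\hat x(\tilde N)|\ge1/\tau_k-\varepsilon. \tag{17}$$

From (9), (11), and (17),

$$\mu(1/\tau_k-\varepsilon)\le|\nabla P(w;\tilde N)|=|\nabla P(w;N)|\le C\mu\varepsilon,$$

which is the assertion.

(b) Apply Proposition 3.1, with $2k$ in place of $k$, to

$$G(y;N)=\big(\nabla P(0,y;N),\ \nabla P(a,y;N)\big).$$

At $y=\hat y(N)$, the difference of these two gradients is the same for $N$ and $\tilde N$. Hence $\mu(N)\le C\mu(\tilde N)$. As in part (a),

$$\mu(\tilde N)(1/\tau_{2k}-\varepsilon)\le C\mu(N)\varepsilon\le C^2\mu(\tilde N)\varepsilon.\qquad\square$$

**Extension to Iterations.** The argument does not require a penalty function. It also applies to a stationary iteration whose state consists of $x$ and $q$ further numbers. An example is a Newton iteration whose linear system is solved by a fixed number of continuous inner steps.

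**Proposition 3.3.** Let $q<m-3k$ and $0\le\theta<1$. Let $\Psi(w;N)\in R^{n+q}$ be computed by a continuous procedure with $2k$ products. Suppose that for each $N\in\mathcal N$ there is a $\hat w(N)\in X\times Y$ satisfying (8) and

$$|\Psi(w;N)-\hat w(N)|\le\theta|w-\hat w(N)|,\qquad\forall w\in X\times Y.$$

Then $\varepsilon\ge(1-\theta)/(2\tau_k)$.

**Proof.** The map $w-\Psi(w;N)$ satisfies (9) in place of $\nabla P$, with $\mu=1-\theta$ and $C=(1+\theta)/(1-\theta)$. The proof of Proposition 3.2(a) uses only (8), (9), and the fact that the map is computed by a continuous procedure with $2k$ products. Since $C+1=2/(1-\theta)$, the result follows. □

## 4. A Penalty Function That Nearly Attains the Bound

Define the polynomials

$$R_k(t)=\frac1{\tau_k}T_k\!\left(\frac{\kappa^2+1-2t}{\kappa^2-1}\right),\qquad p_k(t)=\frac{1-R_k(t)}t.$$

We have $R_k(0)=1$ and $|R_k|\le1/\tau_k$ on $[1,\kappa^2]$. The degree of $p_k$ is $k-1$. For (ECP) and scalars $c,\gamma>0$, put

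$$S(x)=\nabla h(x)'\nabla h(x),\qquad g(x)=h(x)-\gamma\nabla h(x)'\nabla f(x),$$

$$F_k(x)=f(x)-(\gamma/2)|\nabla f(x)|^2+(c/2)\,g(x)'p_k[S(x)]\,g(x). \tag{18}$$

If $c=1/\gamma$ and $p_k(S)$ is replaced by $S^{-1}$, this is the envelope of Ref. 10, formed with the linearized constraints.

The polynomial enters (18) through a quadratic form in a single vector, which makes it cheap to evaluate. Put $g_0=g$, and obtain $g_1,\dots,g_{k-1}$ by multiplying alternately by $\nabla h$ and $\nabla h'$. Then $g'S^jg=|g_j|^2$. Thus, given $f$, $\nabla f$, and $h$, the function $F_k$ requires $k$ products. Applying $p_k(S)$ to $\nabla h'\nabla f$ in (2) by Horner's rule would take $2k-1$.

For problem (6), we have $g(x)=N'[(1-\gamma)x+\gamma a]$. No separate evaluation of $h$ is needed, and $F_k$ is computed by a smooth procedure with $k$ products.

**Proposition 4.1.** For every $C>1$, there are $c>0$ and $\gamma\in(0,1)$ such that $F_k$ satisfies Assumption A$(\varepsilon,C)$ with $q=0$ and

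$$\varepsilon=\frac1{C(\tau_k-1)+1}.$$

**Proof.** Write $\tau=\tau_k$, let $\varepsilon$ be as stated, and set

$$\beta_1=\frac{(C-1)\tau}{\tau+1},\qquad \beta_2=\frac{(1+\varepsilon C)\tau}{\tau+1},\qquad c=\beta_1+\beta_2,\qquad\gamma=\frac{\beta_2}c.$$

The matrix

$$Q=Np_k(N'N)N'=I-R_k(NN')$$

vanishes on the null space of $N'$. Its eigenvalues on the range of $N$ lie in $[1-1/\tau,\,1+1/\tau]$. Differentiation gives

$$\nabla F_k(x)=(1-\gamma)\big[(I+\beta_1Q)x-(I-\beta_2Q)a\big].$$

Since $1+\beta_1(1+1/\tau)=C$, the eigenvalues of the Hessian lie in $[1-\gamma,\,C(1-\gamma)]$. The minimizer is

$$\hat x=(I+\beta_1Q)^{-1}(I-\beta_2Q)a.$$

Its component in the null space of $N'$ is $x^*(N)$. Along an eigenvector of $Q$ in the range of $N$, with eigenvalue $s$, the component of $a$ is multiplied by

$$\psi(s)=\frac{1-\beta_2s}{1+\beta_1s}.$$

This function is decreasing for $s\ge0$. Using $\varepsilon C(\tau-1)=1-\varepsilon$, we find

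$$\psi(1+1/\tau)=-\varepsilon,\qquad \psi(1-1/\tau)=\frac{2-\varepsilon C(\tau-1)}{2+C(\tau-1)}=\frac{1+\varepsilon}{1+1/\varepsilon}=\varepsilon.$$

This proves (8). Since $\varepsilon<1$, it also gives $|\hat x|\le1$, so $\hat x\in X$. Relation (9) holds with $\mu=1-\gamma$. □

One gradient step on this function, with stepsize $2/[(1-\gamma)(C+1)]$, uses $2k$ products and contracts by the factor $\theta=(C-1)/(C+1)$. For $\theta>0$, Proposition 3.3 is therefore as sharp as Proposition 3.2(a).

**Extension to Nonlinear Problems.** For bounded $C$ and $q<m-3k$, the lower bound allows the error to decrease at best like $\rho^k$. The function (18) attains this rate locally for general problems. It also keeps the preference for minima over maxima that is emphasized in Ref. 4.

**Proposition 4.2.** Let $f$ and $h$ be three times continuously differentiable. Let $\nabla L(x^*,\lambda^*)=0$, and let the singular values of $\nabla h(x^*)$ lie in $[1,\kappa]$. Put $H=\nabla^2_{xx}L(x^*,\lambda^*)$, and take $c=1/\gamma$ in (18).

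(a) Suppose that $z'Hz>0$ for all $z\ne0$ with $\nabla h(x^*)'z=0$. Then, for each sufficiently small $\gamma>0$, there is a ball about $x^*$ in which $F_k$ has exactly one critical point $x_k$ for all large $k$. The matrices $\nabla^2F_k(x_k)$ converge to a positive definite matrix, and

$$\limsup_{k\to\infty}|x_k-x^*|^{1/k}\le\rho.$$

(b) Suppose that $z'Hz<0$ for some $z$ with $\nabla h(x^*)'z=0$. Then, for each $\gamma>0$, there is a ball about $x^*$ that contains no local minimum of $F_k$ for all large $k$.

**Proof.** Let $F_\infty$ be the function (18) with $S^{-1}$ in place of $p_k(S)$. Put $E=\nabla h\,S^{-1}\nabla h'$ and $\Pi=I-E$. With $\lambda(x)$ as in (2), expansion of the quadratic form gives

$$F_\infty=L(x,\lambda^*)+[\lambda(x)-\lambda^*]'h+\frac1{2\gamma}h'S^{-1}h-\frac\gamma2|\Pi\nabla_xL(x,\lambda^*)|^2.$$

Here

$$\lambda(x)-\lambda^*=-S^{-1}\nabla h'\,\nabla_xL(x,\lambda^*).$$

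Both $h$ and $\nabla_xL(\cdot,\lambda^*)$ vanish at $x^*$. Hence $\nabla F_\infty(x^*)=0$ and, with $E$ and $\Pi$ evaluated at $x^*$,

$$\nabla^2F_\infty(x^*)=H-HE-EH+E/\gamma-\gamma H\Pi H. \tag{19}$$

Next, fix $\omega\in(1,1/\rho)$. Let $\Gamma$ be the ellipse

$$t=\tfrac12(\kappa^2+1)-\tfrac14(\kappa^2-1)(\zeta+\zeta^{-1}),\qquad|\zeta|=\omega.$$

It encloses $[1,\kappa^2]$, and $0$ lies outside it. On $\Gamma$, we have $|R_k|\le2(\omega\rho)^k$. For $x$ near $x^*$, the spectrum of $S(x)$ lies inside $\Gamma$, and

$$S(x)^{-1}-p_k[S(x)]=\frac1{2\pi i}\oint_\Gamma\frac{R_k(t)}t\,[tI-S(x)]^{-1}\,dt.$$

Differentiating under the integral, we obtain, uniformly in a neighborhood of $x^*$,

$$|\nabla F_k-\nabla F_\infty|+\|\nabla^2F_k-\nabla^2F_\infty\|=O[(\omega\rho)^k]. \tag{20}$$

(a) The matrix $H-HE-EH$ is positive definite on the null space of $E$. It therefore becomes positive definite when a sufficiently large multiple of $E$ is added. Hence (19) is positive definite for all small $\gamma$.

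By (20) for one value of $\omega$, the functions $F_k$ with $k$ large are uniformly strongly convex on a fixed ball about $x^*$, and $\nabla F_k(x^*)\to0$. For large $k$, there is thus a unique critical point $x_k$ in this ball, and

$$|x_k-x^*|=O(|\nabla F_k(x^*)|).$$

The Hessians at $x_k$ converge to (19). At the point $x^*$, estimate (20) holds for every $\omega\in(1,1/\rho)$, which gives the rate.

(b) Since $Ez=0$, formula (19) gives

$$z'\nabla^2F_\infty(x^*)z=z'Hz-\gamma|\Pi Hz|^2<0.$$

By (20), we have $z'\nabla^2F_k(x)z<0$ on a fixed ball about $x^*$ for all large $k$. □

## 5. Comparison of the Bounds

The ratio of the upper bound (5) to the lower bound (4) is less than

$$(1+1/C)\,\tau_k/(\tau_k-1).$$

Write $\tau_k=\cosh k\eta$, where $\eta=\log(1/\rho)>2/\kappa$. For $k\ge\kappa$, we have $\tau_k>\cosh2>3.7$, so the ratio is less than 3. It tends to 1 as $k,C\to\infty$. Table 1 lists some values of the two formulas.

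**Table 1.** Bounds on the least error for $\kappa=10$, $C=100$.

| $k$ | Lower bound, any $q<m-3k$ | Upper bound, $q=0$ |
|---|---|---|
| 1 | $9.70\times10^{-3}$ | $3.31\times10^{-1}$ |
| 10 | $2.61\times10^{-3}$ | $3.58\times10^{-3}$ |
| 20 | $3.58\times10^{-4}$ | $3.75\times10^{-4}$ |
| 40 | $6.47\times10^{-6}$ | $6.54\times10^{-6}$ |

Measured in products, the gap is eventually at most one.

**Proposition 5.1.** Let $C\ge\kappa$, $\tau_k\ge\kappa+1$, and $q<m-3k$. Suppose that a function with $q$ extra variables, computed by a smooth procedure with $k$ products, satisfies Assumption A$(\varepsilon,C)$. Then, for suitable $c$ and $\gamma$, the function $F_{k+1}$, which has no extra variables, satisfies Assumption A$(\bar\varepsilon,C)$ with $\bar\varepsilon<\varepsilon$.

**Proof.** We have

$$\tau_{k+1}-\tau_k>\sinh\eta\,\sinh k\eta>(2/\kappa)(\tau_k-1)\ge1+(\tau_k-1)/C.$$

Hence $C(\tau_{k+1}-1)+1>(C+1)\tau_k$. The result follows from Propositions 3.2(a) and 4.1. □

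Two ranges are not settled here. When $k$ is much smaller than $\kappa$, the two bounds can differ by a factor of order $\kappa^2/k^2$, and we do not know which is closer to the truth. For $m-3k\le q<m-k+2$, neither Proposition 3.2 nor Example 2.2 applies.

Finally, the lower bound is a worst-case statement about deterministic procedures that reach the Jacobian only through products. The matrices (14) are generally dense. The bound does not exclude gains from a few extra variables when sparsity, a factorization, or a preconditioner is available.
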